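# Sharp dilution threshold for local training of the random active path model with redrawn paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Switching off random connections during training helps a deep network, until too few are left. Huang and Goudarzi associated this failure with the paramagnetic phase of their random active path model. We determine how far the model can be diluted when its paths are redrawn independently at every update. The network has width $n$ and a fixed number $k\ge3$ of hidden layers. It is trained from a random start in alternating forward and backward passes, each binary weight being resampled by a sign-symmetric rule from the votes of its active paths. The best such rule has a sharp threshold at the path activation probability
$$q=\frac{\pi}{2n}\,\frac{(k-2)^{k-2}}{(k-1)^{k-1}}.$$
Above it, $O(\ln\ln n)$ passes give a nearly optimal network. Below it, every such rule needs exponential time, although equilibrium order persists down to $q$ of order $n^{1-k}$. For $n^{1-k}\ll q\ll1/n$, we find the logarithm of the optimal training time, including its leading constant. Up to constants, the lower bound also holds for single-weight Metropolis dynamics. For a fixed set of active paths, we prove exponential slowness in a restricted range of temperatures.

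## I. Introduction

Large neural networks can afford to lose many of their connections. The dropconnect algorithm [1] uses this tolerance by deleting a new random set of connections at each training step. When too few are kept, learning fails, and one would like to know where this happens.

One approach is to write the network output as a sum over paths [2]. Huang and Goudarzi [3] did so in their random active path (RAP) model, where each active path imposes a multi-spin constraint on binary weights. For two hidden layers, their cavity calculation gave a transition to a paramagnetic phase at strong dilution, and their annealing experiments showed no sign of ergodicity breaking. They suggested that this phase accounts for the failure of dropconnect, and they expected learning to be difficult close to the transition.

Other studies connect slow training with depth. Schoenholz et al. [4] predicted a limit on the trainable depth under dropout from signal propagation in untrained networks. Devlin and Sanders [5] showed that training stalls when the masks rarely leave any path from input to output. Metastability is known in diluted three-spin ferromagnets [6] and in deep linear networks with weight decay [7], where noise-driven escape has also been studied [8]. The closest rigorous work in its mechanism is that of Ben Arous, Gheissari and Jagannath [9] on tensor PCA. They found the exponent of the threshold for Langevin dynamics, and proved stretched-exponential trapping from Gibbs initial data. To our knowledge, neither a sharp training threshold nor a training time has been established for the RAP model.

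This leaves open whether a deeper RAP network can be trained all the way down to its equilibrium transition. We redraw the active paths at each update, as dropconnect redraws its masks, and show that a broad class of local rules cannot do so. With $k\ge3$ hidden layers, these rules need more active paths than equilibrium order does, by a factor of order $n^{k-2}$ or more. This factor is absent at $k=2$, the case examined in Ref. [3]. Our lower bounds start from uniformly random weights and allow adaptive annealing. A simple rule attains both the threshold and the escape time. The obstruction is different from percolation, since it is present when each weight lies on a diverging number of active paths.

Section II defines the dynamics and states the results, and Sec. III discusses their scope. The proofs are in the appendices.

## II. Training with redrawn active paths

The network has $n$ inputs, $k$ hidden layers of $n$ units, and one output. Throughout, $k\ge3$ is fixed and $n\to\infty$. The input is $v\in\{\pm1\}^n$. The weights form matrices $W^1,\dots,W^k\in\{\pm1\}^{n\times n}$ and a readout vector $W^{k+1}\in\{\pm1\}^n$, so there are $N_w=kn^2+n$ of them. The sign of a path $a=(i_0,\dots,i_k)$ and the RAP Hamiltonian are
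$$\sigma_a=v_{i_0}W^1_{i_1i_0}\cdots W^k_{i_ki_{k-1}}W^{k+1}_{i_k},\qquad \mathcal H=-\sum_aA_a\sigma_a .\tag{1}$$
The *pattern* $A$ consists of independent Bernoulli variables of mean $q$. In Ref. [3], $q=\prod_l\xi_l(1-p_l)$ combines the activation probabilities $\xi_l$ and the dilution probabilities $p_l$. We take the independence of paths literally, and each path carries the input of the unit where it starts.

A matrix entry lies on $K=n^{k-1}$ paths, of which $D=qK$ are active on average. We measure progress by
$$m=n^{-k-1}\sum_a\sigma_a .$$
The mean energy on a new pattern is $-qn^{k+1}m$. The optimum $m=1$ is attained by setting $W^1_{ji}=v_i$ and all other weights to $+1$.

Equilibrium order needs few paths. Comparison with this optimum shows that a configuration violating $U$ active paths has Gibbs probability at most $e^{-2\beta U}$. Averaging over $A$ gives
$$\mathbb E\,\Pr\nolimits_{\rm Gibbs}(m\le1-\delta)\le2^{N_w}\exp\!\big[-\tfrac12(1-e^{-2\beta})\,\delta Dn^2\big].\tag{2}$$
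The Gibbs measure is therefore ordered once $D\min(\beta,1)$ exceeds a constant. At fixed temperature, this requires only $q$ of order $n^{1-k}$.

To update a layer $l\le k$, we draw a new pattern. For each weight $e$ of that layer, let $N_e^+$ and $N_e^-$ count the active paths through $e$ that would be satisfied by $W_e=+1$ and by $W_e=-1$. The local field is $F_e=N_e^+-N_e^-$. Given the pattern, the weights of the layer are resampled independently, with means $\psi(N_e^+,N_e^-)\in[-1,1]$.

We call the rule *odd* if $\psi(i,j)=-\psi(j,i)$. The function $\psi$ may depend on $e$ and on the whole past, but it is chosen before the pattern is drawn. The heat-bath rule $\psi=\tanh\beta F_e$ is odd under any annealing schedule. Its zero-temperature limit is the *majority rule* $\psi=\operatorname{sgn}F_e$.

Training starts from independent uniform weights. Forward passes, which update layers $1,\dots,k$ in this order, alternate with backward passes, which update $k,\dots,1$. The first pass is forward. The readout may be changed arbitrarily at the end of each forward pass. For fixed $\delta\in(0,1)$, let $T_\delta$ be the index of the pass during which $m\ge1-\delta$ first holds.

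**Theorem 1 (threshold).** *Let*
$$c_k=\frac\pi2\,\frac{(k-2)^{k-2}}{(k-1)^{k-1}}.$$

*(a) Suppose $q\le c/n$ with $c<c_k$. There is $\eta>0$ such that, for large $n$ and any odd rules, with probability at least $1-e^{-\eta n}$ we have $|m|\le3n^{-k/2}$ throughout the first $e^{\eta n}$ passes.*

*(b) Suppose $q=c/n$ with $c>c_k$. The majority rule has $T_\delta=O(\ln\ln n)$ with probability tending to one.*

For example, $c_3=\pi/8$ and $c_4=2\pi/27$. An odd rule remains odd if it first discards each active path independently with some probability. Part (b) therefore provides a successful odd rule for every larger $q$ as well.

**Theorem 2 (training time).** *Suppose $qn\to0$ and $D\to\infty$, and put*
$$B=\frac{k-2}{2}\,n\Big(\frac{\pi}{2qn}\Big)^{1/(k-2)}.\tag{3}$$
*Fix $\epsilon>0$.*

*(a) For any odd rules, $\Pr(T_\delta\le e^{(1-\epsilon)B})\to0$.*

*(b) For large $n$, the majority rule has $T_\delta=O(\ln\ln n)$ with probability at least $e^{-(1+\epsilon)B}$.*

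A backward pass with $\psi=0$ is a restart from infinite temperature. Repeated quenches thus succeed in $e^{(1+o(1))B}$ passes, and no schedule of odd rules improves the exponent. As $q$ falls from the scale $1/n$ to the scale $n^{1-k}$, this exponent rises from order $n$ to order $n^2$.

The mechanism is as follows. Let $x_l$ be the factor by which layer $l$ amplifies the squared norm of the signal, relative to a random layer. In linear response, a majority update gives
$$x_l\leftarrow1+\lambda\prod_{r\ne l}x_r,\qquad\lambda\simeq2qn/\pi.\tag{4}$$
This recursion has a fixed point exactly when $\lambda\le\lambda_k:=2c_k/\pi$. Above this value the layers reinforce one another, and below it they must wait for a collective fluctuation. The lower bounds hold for all odd rules because majority has the largest response, and that response never exceeds its linear approximation.

Theorem 1(a) also bears on the conjecture in Ref. [3] that the paramagnetic phase generalizes poorly. On a new pattern, the output $-\mathcal H$ of the trapped network has a mean of at most $3\sqrt{qn/(1-q)}$ standard deviations in magnitude. In the regime of Theorem 2, the central limit theorem then shows that its sign is correct with probability $\frac12+o(1)$, at any time in the first $e^{\eta n}$ passes.

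The simulations of Ref. [3] change one weight at a time. Consider therefore steps that pick a uniformly random weight and flip it with the Metropolis probability $\min(1,e^{-2\beta_tW_eF_e})$ or the heat-bath probability $\frac12(1-\tanh\beta_tW_eF_e)$. The start is uniform, and $\beta_t\ge0$ may depend on the past.

**Theorem 3 (single-weight Monte Carlo).** *There is $c_0=c_0(k)>0$ with the following property. Assume one of these two settings.*

*(a) The pattern is redrawn at each step, $qn\le c_0$, $D\to\infty$, and the $\beta_t$ are arbitrary. Put $B_*=B$, as given by Eq. (3).*

*(b) The pattern is drawn once and kept, and all $\beta_t\le\beta$, where $D^{-1}\le\beta\le c_0D^{-k/(2k-2)}$. Put $B_*=n^2(\beta D)^{-2/(k-2)}$.*

*Then, for large $n$, with probability at least $1-e^{-c_0B_*}$ we have $|m|\le\frac12(B_*/n^2)^{k/2}$ throughout the first $e^{c_0B_*}$ steps.*

Since $k/(2k-2)<1$, for large $D$ the range in (b) contains temperatures at which Eq. (2) guarantees equilibrium order. There the original Metropolis dynamics, with a fixed pattern, needs exponential time to equilibrate.

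## III. Discussion

With three or more hidden layers, the equilibrium transition of the RAP model does not locate the failure of local training with redrawn paths. Order requires only a bounded number of active paths per weight, whereas odd rules require about $c_kn^{k-2}$. The difficulty that Ref. [3] expected near the transition extends over this entire range.

These bounds concern local dynamics. They are not statements of computational hardness, because an optimum can be written down directly. They also do not cover synapses that accumulate evidence in a hidden variable, or that resist flipping until the field is unusually large.

We have kept the main simplifications of Ref. [3]: one input, a loss linear in the output, and independent paths. Actual dropconnect masks correlate paths that share a connection, and we claim nothing about that case. For a fixed pattern at temperatures below the range of Theorem 3(b), the behavior from a uniform start remains open. It resembles the conjecture on uniform initialization in Ref. [9].

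## Appendix A: Response of one layer

In this appendix, $q\to0$ and $D\to\infty$.

Suppose that $K_\pm=(K\pm h)/2$ of all the paths through a weight favor the value $\pm1$. Then $N^\pm$ are independent $\mathrm{Bin}(K_\pm,q)$ variables. Write $F_h=N^+-N^-$ and $\phi(h)=\mathbb E\operatorname{sgn}F_h$. We extend functions of $h\in\{-K,-K+2,\dots,K\}$ by linear interpolation, and by constants outside $[-K,K]$. Put
$$\gamma=\phi'(0+),\qquad\lambda=\gamma^2n^k.$$

**Lemma 1.** *(i) The function $\phi$ is odd, nondecreasing, and concave on $[0,\infty)$. Every odd rule satisfies $|\mathbb E\psi(N^+,N^-)|\le\phi(|h|)\le\gamma|h|$.*

*(ii) We have $\gamma\sim\sqrt{2q/(\pi K)}$, so $\lambda\sim2qn/\pi$. For each $t\ge0$, $\phi(t/\gamma)\to\operatorname{erf}(\sqrt\pi\,t/2)$.*

*(iii) For large $n$ and every monotone $f:\mathbb Z\to[0,1]$, the function $h\mapsto\mathbb Ef(F_h)$ is $\gamma$-Lipschitz.*

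*Proof.* Oddness follows by symmetry. Let $h\ge0$, and write $p(i,j)$ for the law of $(N^+,N^-)$. For $i>j$ we have $\binom{K_+}i\binom{K_-}j\ge\binom{K_+}j\binom{K_-}i$, so $p(i,j)\ge p(j,i)$. The modulus of
$$\mathbb E\psi=\sum_{i>j}\psi(i,j)\,[p(i,j)-p(j,i)]$$
is therefore largest for the majority rule.

To prove concavity, condition on the number $s$ of active paths. They form a uniform $s$-subset, and $s=0$ contributes nothing. If $s>0$ is even, deleting a random vote does not change the mean of the majority. We may thus take $s=2j+1$. Raising $h$ by two changes one path from negative to positive. This increases the conditional mean by
$$2\binom{K_+}{j}\binom{K-1-K_+}{j}\Big/\binom Ks\ \propto\ \prod_{i=0}^{j-1}(K_+-i)_+\,(K-1-K_+-i)_+ .$$
Each factor is nonnegative and nonincreasing in $|h+1|$. This proves (i).

Let $F'$ be the field from any $K-1$ of the paths. Fourier inversion and the bound $|1-q+qe^{it}|\le e^{-q(1-q)(1-\cos t)}$ give
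$$\max_x\Pr(F'=x)\le p_*:=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-q(1-q)(K-1)(1-\cos t)}dt\sim(2\pi D)^{-1/2}.$$
If $f$ is monotone with values in an interval of length $\ell$, it follows that
$$|\mathbb Ef(F_{h+2})-\mathbb Ef(F_h)|=q\,\big|\mathbb E[f(F'+1)-f(F'-1)]\big|\le2qp_*\ell.\tag{A1}$$
Taking $f=\operatorname{sgn}$ gives $\gamma\le2qp_*\sim\gamma_0:=\sqrt{2q/(\pi K)}$.

Conversely, $F_h$ has mean $qh$ and variance $(1-q)D$. The central limit theorem gives $\phi(t/\gamma_0)\to\operatorname{erf}(\sqrt\pi t/2)$. By concavity, $\gamma\ge\gamma_0\phi(t/\gamma_0)/t$. Letting $n\to\infty$ and then $t\to0$ proves (ii). Part (iii) follows from Eq. (A1) with $\ell=1$. ∎

Concavity and (ii) have three consequences for $h\ge0$:

- $\phi(h)\sim\gamma h$ uniformly as $\gamma h\to0$.
- $\phi(h)\to1$ as $\gamma h\to\infty$.
- $\phi(h)\ge\frac12\min(1,\gamma h)$ for large $n$.

Define forward and backward signals by
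$$u^0=v,\quad u^l=W^lu^{l-1},\qquad w^k=W^{k+1},\quad w^{l-1}=(W^l)^{\mathsf T}w^l.$$
Then $n^{k+1}m=\langle u^l,w^l\rangle$ for every $l$, and the weight $W^l_{ji}$ has imbalance $h=w_j^lu_i^{l-1}$.

For an update of layer $l$ in a forward pass, write $u=u^{l-1}$ and $w=w^l$, and let $u'$ be the new $u^l$. In a backward pass, write $u=w^l$ and $w=u^{l-1}$, let $u'$ be the new $w^{l-1}$, and transpose the matrix. In both cases $u'=Wu$, and $W_{ji}$ has imbalance $w_ju_i$. Distinct entries lie on disjoint sets of paths, so they are independent given the past. We regard the initialization as a backward pass with $\psi=0$.

Call the first $k-1$ vectors $u'$ produced by a pass its *stored* vectors. In any update, $u$ is a sign vector or a stored vector of the current pass. Likewise, $w$ is a sign vector or a stored vector of the previous pass.

The *gain* of layer $l$ is $x_l=\|u'\|^2/(n\|u\|^2)$, evaluated at its latest update. We set $x_l=0$ if $u=0$, in which case the upper bounds below are trivial. The norms telescope, so that $\|u\|^2\|w\|^2=n^{k+1}\prod_{r\ne l}x_r$. Define
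$$P=\frac{\gamma^2\|u\|^2\|w\|^2}{n}=\lambda\prod_{r\ne l}x_r,\tag{A2}$$
with $P=0$ during initialization. From the end of initialization onward, Cauchy–Schwarz gives
$$m^2\le n^{-k}\prod_lx_l.\tag{A3}$$
This remains true after a change of readout, whose norm is always $\sqrt n$.

Write $u'=\mu+\zeta$, where $\mu$ is the mean given the past. Lemma 1 gives $|\mu_j|\le\gamma\|u\|^2|w_j|$, and hence
$$\|\mu\|^2\le nP\|u\|^2.\tag{A4}$$
The $\zeta_j$ are conditionally independent, and $\mathbb Ee^{t\zeta_j}\le e^{t^2\|u\|^2/2}$ by Hoeffding's lemma. Using $e^{\theta y^2/2}=\mathbb Ee^{\sqrt\theta gy}$ with $g$ standard normal, we obtain
$$\mathbb E\exp\frac{\theta\|\nu+\zeta\|^2}{2\|u\|^2}\le(1-\theta)^{-n/2}\exp\frac{\theta\|\nu\|^2}{2(1-\theta)\|u\|^2}\tag{A5}$$
for $0\le\theta<1$ and any vector $\nu$ determined by the past. These expectations are conditional on the past.

Finally, set
$$b=\lambda^{-1/(k-2)},\qquad S=nb,\qquad z_l=\sqrt{x_l/b}.$$
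Then $P=b\prod_{r\ne l}z_r^2$ after initialization, and $b/n\sim(2D/\pi)^{-1/(k-2)}\to0$.

## Appendix B: Location of the threshold

*Proof of Theorem 1(a).* By discarding paths, any odd rule at a smaller $q$ can be simulated at $q=c/n$. We may therefore assume $\lambda\to2c/\pi<\lambda_k$.

The number $x_*=(k-1)/(k-2)$ satisfies $1+\lambda_kx_*^{k-1}=x_*$. So there is $\epsilon>0$ such that $1+P\le x_*-\epsilon$ whenever all gains are at most $x_*$, and also during initialization. By Eqs. (A4) and (A5), the new gain then exceeds $x_*$ with conditional probability at most
$$\exp\Big\{-\frac n2\Big[\theta x_*+\ln(1-\theta)-\frac{\theta P}{1-\theta}\Big]\Big\}.$$
The bracket is at least $\theta\epsilon-O(\theta^2)$. For a small fixed $\theta$, the probability is at most $e^{-3\eta n}$ for some $\eta>0$. A union bound over the updates, together with Eq. (A3) and $x_*^k\le8$, finishes the proof. ∎

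For the converse we must follow the signals beyond linear response. Call a vector $u$ *$(\epsilon,R)$-regular at scale $\tau>0$* if
$$\#\{j:|u_j|<\tau\}\le\epsilon n,\qquad\sum_j\max(|u_j|,\tau)^2\le R^2\tau^2n.$$
In particular, $\tau\ge\|u\|/(R\sqrt n)$. Sign vectors are $(0,1)$-regular at scale one.

**Lemma 2.** *Suppose $qn=O(1)$ and $D\to\infty$. For each $\epsilon\in(0,\frac14]$ and $R\ge1$, there is a constant $Z$ with the following property. Assume that a pass ends with all $z_l\ge Z$ and with $(\epsilon,R)$-regular stored vectors. Then, with probability $1-o(1)$, the majority rule reaches $m\ge(1-3\epsilon)^k$ within $O(\ln\ln n)$ further passes.*

*Proof.* *One update.* Let $u$ be $(2\epsilon,2R)$-regular at scale $\tau_u$. Let $w$ be $(\epsilon_1,R_1)$-regular at scale $\tau_w$, with $\epsilon_1\le2\epsilon$ and $R_1\le2R$. The majority rule gives
$$\mu_j=\operatorname{sgn}(w_j)\,\Phi(|w_j|),\qquad\Phi(t)=\sum_i|u_i|\,\phi(t|u_i|).$$
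The function $\Phi$ is concave and nondecreasing, with $\Phi(0)=0$. Putting $\tau=\Phi(\tau_w)$, we get
$$\max(|\mu_j|,\tau)\le\frac{\tau}{\tau_w}\max(|w_j|,\tau_w).$$
Also $|\mu_j|\ge\tau$ whenever $|w_j|\ge\tau_w$. Hence $\mu$ is $(\epsilon_1,R_1)$-regular at scale $\tau$.

At least half of the $|u_i|$ are at least $\tau_u$, so $\tau\ge\frac n4\tau_u\min(1,\gamma\tau_u\tau_w)$. By Eq. (A2),
$$\tau^2/\|u\|^2\ge X:=\alpha\min(n,P),\qquad\alpha=2^{-10}R^{-6}.$$
Equation (A5) with $\theta=\frac12$ shows that $\|\zeta\|^2\le2n\|u\|^2$, except with probability $(2/e)^{n/2}$. Put $\eta=(2/X)^{1/3}$ and suppose $\eta\le\frac14$. Then $\|\zeta\|^2\le\eta^3\tau^2n$, so at most $\eta n$ coordinates have $|\zeta_j|>\eta\tau$. Consequently
$$u'\text{ is }\Big(\epsilon_1+\eta,\ \frac{R_1+\eta}{1-\eta}\Big)\text{-regular at scale }(1-\eta)\tau.\tag{B1}$$
At least $n/4$ of its coordinates have modulus at least $3\tau/4$. The new gain is thus at least $X/8$.

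*Iteration.* If all gains are at least $Y\ge b$, then $P\ge Y^2/b$, because $k\ge3$. Define
$$Y_0=Z^2b,\qquad Y_{t+1}=\frac\alpha8\min(n,Y_t^2/b),$$
and take $Z^2\ge16/\alpha$. The quantity $\alpha Y_t/(8b)$ starts at $2$ or more, and is squared at each step until $Y_t$ reaches $\alpha n/8$. Since $b=o(n)$ and $b$ is bounded below, the sequence is nondecreasing and reaches this cap in $O(\ln\ln n)$ steps.

As long as the vectors remain $(2\epsilon,2R)$-regular, all gains after pass $t$ are at least $Y_t$, and $\eta\le Y_t^{-1/3}$ during that pass. The sum of these bounds, continued for two passes beyond the cap, is at most $5Y_0^{-1/3}+O(n^{-1/3})$. In Eq. (B1), each vector inherits its parameters from a vector of the previous pass or from a sign vector. The losses therefore accumulate once per pass. For large $Z$, induction shows that all vectors stay $(2\epsilon,2R)$-regular, with total failure probability $o(1)$.

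*Last pass.* Take the first forward pass that starts after $Y_t$ has reached its cap. In this pass $w^l$ is regular at a scale $\tau_l=\Omega(n^{k-l})$. Let $G_l=\{j:|w_j^l|\ge\tau_l\}$, so that $|G_l|\ge(1-2\epsilon)n$. We may take $G_0$ and $G_k$ to contain all units.

We claim that $\operatorname{sgn}(w_j^l)\,u_j^l\ge(1-3\epsilon)^ln^l$ for $l\ge1$ and $j\in G_l$. Assume that $|u_i^{l-1}|\ge(1-3\epsilon)^{l-1}n^{l-1}$ on $G_{l-1}$, which is true for $l=1$. For $i\in G_{l-1}$ and $j\in G_l$,
$$\gamma|u_i^{l-1}w_j^l|=\Omega(\gamma K)=\Omega(\sqrt D)\to\infty .$$
Thus
$$\operatorname{sgn}(w_j^l)\,\mu_j\ge(1-o(1))(1-2\epsilon)(1-3\epsilon)^{l-1}n^l.$$
With probability $1-o(1)$, we also have $\max_j|\zeta_j|\le\|u^{l-1}\|\ln n\le n^{l-1/2}\ln n$. The claim follows. Summing it over $j$ at $l=k$ gives $m\ge(1-3\epsilon)^k$. ∎

*Proof of Theorem 1(b).* Write $\hat u=\sqrt n\,u/\|u\|$. We show by induction that, for any fixed number of updates, the following hold in probability:

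1. The gains converge to the values given by Eq. (4) with $\lambda=2c/\pi$, starting from $x_l=1$ at initialization.
2. Each stored vector has $\|\hat u\|_\infty=O(\sqrt{\ln n})$.
3. The empirical law of the coordinates of each stored $\hat u$ converges to $N(0,1)$.

The induction hypothesis gives $\gamma|u_iw_j|=O(n^{-1/2}\ln n)$. Hence $\mu_j/\|u\|=(1+o(1))\sqrt P\,\hat w_j$, uniformly in $j$. During initialization, $\mu=0$.

The variables $\zeta_j/\|u\|$ are conditionally independent and uniformly sub-Gaussian, with variance $1-o(1)$. Since $\|u\|_\infty/\|u\|\to0$, the Berry–Esseen theorem makes them asymptotically standard normal, uniformly in $j$. Chebyshev's inequality now shows that the new gain is $1+P+o(1)$. When $u'$ is stored, either $w$ is stored or $\mu=0$, so the empirical law of $u'_j/\|u\|$ approaches $N(0,1+P)$. A union bound controls the largest coordinate. This completes the induction.

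The deterministic recursion is nondecreasing, because it preserves the inequalities $x_l\le1+\lambda\prod_{r\ne l}x_r$. If it were bounded, its limit would satisfy $x_l(x_l-1)=\lambda\prod_rx_r$ for every $l$. All coordinates would then equal some $x\ge1$, and
$$\lambda=(x-1)/x^{k-1}\le\lambda_k,$$
contrary to $c>c_k$. So one coordinate diverges, and by Eq. (4) all of them do.

Choose $\epsilon\le\frac14$ with $(1-3\epsilon)^k\ge1-\delta$. By property 3, the stored vectors of any fixed pass are $(\epsilon,2/\epsilon)$-regular with probability $1-o(1)$, at scale $\epsilon\|u\|/\sqrt n$. After a sufficiently large fixed number of passes, Lemma 2 applies. ∎

## Appendix C: Escape time

Assume the hypotheses of Theorem 2. Then $b\to\infty$ and $B\sim\Delta S$, where $\Delta=k/2-1$. We follow the large-deviation approach to exit problems [10], in which the cheapest way out of a well reverses the relaxation into it.

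Consider the deterministic steps
$$z_l\leftarrow\prod_{r\ne l}z_r+\kappa\tag{C1}$$
on $[0,\infty)^k$, performed in the order of the passes. We call $\kappa$ the *kick* and $\kappa^2/2$ its *cost*. Define
$$V(z)=\frac12\sum_lz_l^2-\prod_lz_l.$$
As a function of $z_l$ alone, $V$ equals $\frac12(z_l-\prod_{r\ne l}z_r)^2$ plus a constant. A step therefore raises $V$ by at most its cost. By the arithmetic–geometric mean inequality, $V\ge0$ where $\prod z_l\le1$, and $V\ge\Delta$ where $\prod z_l=1$.

**Lemma 3.** *Fix $0<\epsilon<\Delta/2$. There is $L$ with the following property. If $z$ starts at $0$, the kicks are nonnegative, and every window of at most $L$ consecutive steps costs at most $\Delta-2\epsilon$, then $\prod_lz_l<1$ throughout.*

*Proof.* The set
$$\mathcal K=\Big\{z\ge0:\ \prod z_l\le1,\ V(z)\le\Delta-\epsilon\Big\}$$
is compact and does not meet the surface $\prod z_l=1$. The function $V$ is convex along coordinate segments. A step from $\mathcal K$ that ends with $V\le\Delta-\epsilon$ therefore cannot cross this surface, and it stays in $\mathcal K$. In particular, steps without kicks preserve $\mathcal K$.

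Let $\Theta$ be the map given by a backward and a forward pass without kicks. Any limit point $z$ of a $\Theta$-orbit in $\mathcal K$ satisfies $V(\Theta z)=V(z)$. This forces $z_l=\prod_{r\ne l}z_r$ for all $l$. The only solutions are $0$ and $\mathbf 1=(1,\dots,1)$, and $\mathbf1\notin\mathcal K$. Thus $V\circ\Theta^j$ decreases to zero on $\mathcal K$, uniformly by Dini's theorem.

Choose $j$ with $V\circ\Theta^j\le\epsilon/2$. By uniform continuity, there is $\eta>0$ such that these $2j$ passes, started in $\mathcal K$, end with $V\le\epsilon$ whenever all their kicks are at most $\eta$. A window contains at most $2\Delta/\eta^2$ larger kicks. For large $L$, each window of length $L$ therefore contains such a quiet stretch before its last step.

Suppose step $t$ is the first to leave $\mathcal K$. At most $L$ steps earlier we had $V\le\epsilon$, either at the start or after a quiet stretch. After step $t$ we thus have $V\le\epsilon+(\Delta-2\epsilon)$, so that step stays in $\mathcal K$. This is a contradiction. ∎

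*Proof of Theorem 2(a).* For each update put $\kappa=\|\zeta\|/(\|u\|\sqrt S)$, with $\kappa=0$ if $u=0$. By Eq. (A4), the new $z_l$ is at most $\prod_{r\ne l}z_r+\kappa$. During initialization it equals $\kappa$. The steps (C1) are monotone, so the actual $z$ is dominated by their solution started at $0$ with these kicks.

Apply Eq. (A5) successively with $\nu=0$. A given window costs more than $\Delta-2\epsilon'$ with probability at most
$$(1-\theta)^{-Ln/2}\,e^{-\theta(\Delta-2\epsilon')S},$$
where $L$ is given by Lemma 3 for $\epsilon'$. Take $\epsilon'$ small and $\theta$ close to one, and recall that $n=o(S)$. With probability $1-o(1)$, no window in the first $e^{(1-\epsilon)B}$ passes has such a cost. Lemma 3 and Eq. (A3) then give $m^2\le(b/n)^k\to0$ throughout. ∎

*Proof of Theorem 2(b).* Take $Z$ from Lemma 2, with $R=2$ and a first parameter small enough to give $m\ge1-\delta$.

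*A deterministic route.* Fix a small $\eta>0$ and run the steps (C1) without kicks from $(1-\eta)\mathbf1$. The coordinates stay positive and tend to zero. Stop at the end of a backward pass, at a point $z^0$ with $\|z^0\|^2\le\eta$.

Reverse this trajectory. It consists of alternating passes, beginning with a forward one. The cost of undoing a step is exactly the decrease of $V$ in that step. The total cost is therefore
$$V((1-\eta)\mathbf1)-V(z^0)\le\Delta.$$
One more pass, with kicks of either sign, leads to $(1+\eta)\mathbf1$ at cost $O(\eta^2)$. Finitely many passes without kicks then make all coordinates exceed $2Z$. Initialization has no drift term, and producing $z^0$ there costs $\|z^0\|^2/2$. We obtain a route with a fixed number of steps, positive target values, and total cost at most $\Delta+O(\eta)$.

*Probability of the route.* Call $u$ *flat* if $|u_i|=(1+o(1))\|u\|/\sqrt n$ uniformly in $i$. Suppose that the earlier updates have produced flat vectors and have met their targets up to $o(1)$. Write the next target as $\rho+\kappa>0$, where $\rho$ is the planned value of $\prod_{r\ne l}z_r$. During initialization, set $\rho=0$.

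Fix a row $j$. Let $s_j=\operatorname{sgn}w_j$, or $s_j=1$ during initialization. The signs $s_jW_{ji}\operatorname{sgn}u_i$ are independent. By Lemma 1, Eq. (A2) and $b=o(n)$, their means are $(\rho+o(1))\sqrt{b/n}$.

Let $Q$ be the product law under which these means are $(\rho+\kappa)\sqrt{b/n}$ instead. Its relative entropy with respect to the true law is $I=(\kappa^2/2+o(1))b$. Under $Q$, the variable $s_ju'_j/\|u\|$ has mean $(\rho+\kappa+o(1))\sqrt b$ and variance at most one. The event $E_j$ that it lies within $b^{1/4}$ of this mean has $Q(E_j)\ge1-b^{-1/2}$. The entropy inequality gives
$$\Pr(E_j)\ge\exp\Big(-\frac{I+\ln2}{Q(E_j)}\Big)=e^{-(\kappa^2/2+o(1))b}.$$
The rows are independent, so all the $E_j$ occur with probability at least $e^{-(\kappa^2/2+o(1))S}$. In that case $u'$ is flat and the target is met up to $o(1)$.

The whole route thus has probability at least $e^{-(\Delta+O(\eta)+o(1))S}$. Flat vectors are $(0,2)$-regular for large $n$, so Lemma 2 completes the training with probability $1-o(1)$. Taking $\eta$ small proves the claim. ∎

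## Appendix D: Single-weight Monte Carlo dynamics

Let $f_e$ be the probability, given the past, that weight $e$ flips if it is picked. For a fixed pattern, we condition on the pattern as well. If all matrices have operator norm at most $s$, then
$$|m|\le(s/n)^k,\qquad\sum_{e\in\text{layer }l}h_e^2=\|u^{l-1}\|^2\|w^l\|^2\le(ns^{k-1})^2.\tag{D1}$$

**Lemma 4.** *Suppose that, whenever $\max_{l\le k}\|W^l\|_{\rm op}\le s$, there is $\bar f\ge\frac12$ such that*
$$\sum_{e\in\text{layer }l}(f_e-\bar f)^2\le(s/44)^2\qquad\text{for each }l\le k.$$
*Then the probability that some operator norm exceeds $s$ within $T$ steps is at most $k\,81^n(T+1)\,e^{2-s^2/176}$.*

*Proof.* Put $\theta=s/44$, and let $t_*$ be the first time that a norm exceeds $s$. Fix a layer and unit vectors $g,g'$. For $e=(j,i)$, let $c_e=g_jg'_i$ if $|g_jg'_i|\le1/\theta$, and let $c_e=0$ otherwise. Set $X=\sum_ec_eW_e$. The omitted terms have total modulus at most $\theta\sum_{j,i}(g_jg_i')^2=\theta$, so $X\ge g^{\mathsf T}W^lg'-\theta$.

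We use $e^y-1\le y+2y^2$ for $|y|\le2$. Before $t_*$, Cauchy–Schwarz bounds the expected relative change of $e^{\theta X}$ in one step by
$$\frac1{N_w}\sum_ef_e\big(e^{-2\theta c_eW_e}-1\big)\le\frac{-2\theta\bar fX+2\theta^2+8\theta^2}{N_w}.$$
This is nonpositive when $X\ge10\theta$. When $X<10\theta$, the next value of $e^{\theta X}$ is at most $e^{10\theta^2+2}$. Initially, $\mathbb Ee^{\theta X}\le e^{\theta^2/2}$. Hence
$$\mathbb Ee^{\theta X_{T\wedge t_*}}\le(T+1)e^{10\theta^2+2}.$$

The unit sphere has a $\frac14$-net of at most $9^n$ points, and $\|W\|_{\rm op}\le2\max g^{\mathsf T}Wg'$ over pairs from this net [11]. At time $t_*$, some layer and some pair therefore have $X\ge s/2-\theta$. Markov's inequality and a union bound give the result, since $11\theta^2-\theta s/2=-s^2/176$. ∎

*Proof of Theorem 3(a).* Both rules flip with probability $f(W_eF_e)$, where $f$ is nonincreasing and $f(y)+f(-y)\ge1$. Thus $f_e$ is the value of $h\mapsto\mathbb Ef(F_h)$ at $h=W_eh_e$. Let $\bar f$ be the value of this function at zero. Since $F_{-h}$ has the law of $-F_h$, we have $\bar f\ge\frac12$. Lemma 1(iii) gives $|f_e-\bar f|\le\gamma|h_e|$.

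Take $s=\sqrt S/44$. The identity $\gamma nS^{(k-2)/2}=1$ gives $\gamma ns^{k-1}\le s/44$, so Lemma 4 applies by Eq. (D1). Here $s^2$ is asymptotically a constant multiple of $B$, with $s^2\le B/100$. The ratio $s^2/n$ is as large as we wish when $c_0$ is small, which absorbs the factor $81^n$. The first bound in Eq. (D1) completes the proof. ∎

*Proof of Theorem 3(b).* Take $\bar f=1$ for Metropolis and $\bar f=\frac12$ for heat bath. Define $Y_e=\min(|F_e-qh_e|,D)^2/D$. Since $\beta D\ge1$,
$$|f_e-\bar f|\le\min(1,2\beta|F_e|)\le2\beta q|h_e|+2\beta\sqrt{DY_e}.$$
For a fixed configuration, the $Y_e$ in one layer are independent. Bernstein's inequality gives $\Pr(Y_e\ge y)\le2e^{-y/3}$, so $\mathbb Ee^{Y_e/6}\le3$. Take a union bound over the $k$ layers and $2^{N_w}$ configurations. For a constant $C=C(k)$, with probability at least $1-e^{-n^2}$, every layer of every configuration has $\sum_eY_e\le Cn^2$.

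Fix such a pattern and take $s=\sqrt{B_*}/176$. While the operator norms are at most $s$, Eq. (D1) gives
$$\Big[\sum_{e\in\text{layer }l}(f_e-\bar f)^2\Big]^{1/2}\le2\beta D(s/n)^{k-2}s+2\beta n\sqrt{CD}.$$
The first term is at most $s/88$. The ratio of the second term to $s$ is a constant times $(\beta^{k-1}D^{k/2})^{1/(k-2)}$, which is at most $1/88$ for small $c_0$. So Lemma 4 applies.

Finally, $D\le n^{k-1}$ implies $\beta D\le c_0n^{(k-2)/2}$. Therefore $c_0^{-2/(k-2)}n\le B_*\le n^2$. For small $c_0$, the lower bound absorbs the factor $81^n$, and the upper bound absorbs the exceptional probability $e^{-n^2}$. Equation (D1) gives the stated bound on $m$. ∎
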